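# Selection and Weighting Alone: The Exact $T^{-2}$ Cost of Intermittent Client Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

The F3AST algorithm handles intermittently available clients by changing two things in federated averaging: which clients are selected and how their updates are weighted. It minimizes a bound on the client sampling variance, which in its analysis costs order $1/T$ after $T$ rounds. We determine how far these two controls can go, for strongly convex objectives with Lipschitz Hessians and one exact gradient step per selected client. For every finite irreducible Markov model of availability and communication constraints, the optimal asymptotic worst-case error is
$$\frac{2\,\delta^2\zeta^2\,V_*^2}{\mu^3\,T^2}.$$
Here $V_*$ is the smallest one-round sampling variance that the system allows, $\mu$ is the strong convexity, and $\zeta,\delta$ measure gradient and Hessian heterogeneity. The constant does not depend on the mixing time. It is attained by a method that knows no availability statistics and chooses its weights without looking at the updates. It cannot be improved by a server that knows the losses and all future availability. We also show that F3AST itself beats its published rate but is not optimal: its best tuning gives $\Theta(T^{-4/3})$.

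## 1 Introduction

In cross-device federated learning (FL), the server can use only the clients that are online, and only as many as its bandwidth permits. Ribero, Vikalo and de Veciana [1] model both restrictions by a Markov chain and propose F3AST. It selects clients greedily and divides each update by a running average of that client's participation. It stores no updates and keeps no state on the clients.

The analysis in [1] has two parts. A static policy with fixed inverse-rate weights is given an $O(1/T)$ guarantee that grows linearly with its sampling variance. The participation rates of F3AST are then shown to approach those that minimize a bound on this variance. This treats the best static policy as the ideal, although a server that reacts to past participation has more freedom.

Take the two-client system of [1]. The clients have equal importance and are available independently with probabilities $0.375$ and $0.8$, and one can be selected per round. Give them the losses $\frac12(1\pm\delta)w^2\pm\zeta w$, whose average is minimized at $0$. Under static weights, the total weights received by the two clients drift apart like a random walk, which causes the $1/T$ error. The server sees this drift and can repay it. Repayment does not remove everything, however. Starting from $0$, one step of size $\eta$ on each client ends at
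$$\eta^2\zeta-\eta^2\delta\zeta\qquad\text{or}\qquad-\eta^2\zeta-\eta^2\delta\zeta,$$
depending on who goes first. The first term changes sign with the order and the second does not. This raises two questions: (i) what is the smallest error that selection and weighting can achieve, and (ii) how close does F3AST come?

**The main contribution: the exact limit of selection and weighting.** We answer (i) including the constant (Corollary 3.5). Sampling variance turns out to be the right quantity to minimize, but it acts as a bias of order $1/T$ in the model. It therefore enters the error squared and divided by $T^2$. In the two-client system $V_*=7/6$, and the optimal worst-case error is $\frac{49}{18}\delta^2\zeta^2/(\mu^3T^2)$.

**The rate of F3AST as it is run.** We answer (ii) by analyzing the dynamic algorithm directly (Theorem 3.6). Its running average repays part of the drift, at the price of a bias proportional to the smoothing parameter. The best trade-off gives $T^{-4/3}$.

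## 2 Background and Related Work

### 2.1 Federated learning

The goal is to minimize $F=\sum_{k=1}^Np_kF_k$, where $F_k$ is the loss of client $k$ and the $p_k>0$ sum to one. We study federated averaging with one local step [2] and exact local gradients, so that participation is the only source of noise.

**Client availability.** Rodio et al. [3] analyze fixed weights under Markov availability, with bounds that worsen as mixing slows. FedAU [4] estimates weights from the intervals between participations. FedAWE [5] multiplies an update by the time since that client last participated, and the idea of equalizing cumulative weights appears there. Cho et al. [6] obtain $\tilde O(T^{-2})$ when entire groups of clients participate in a deterministic cycle. Methods that store updates or control variates [7, 8] can converge faster, even linearly, and lie outside the class studied here.

### 2.2 Client ordering and averaging

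The closest results concern shuffling, where all clients are always available and one is used per round. There the order $T^{-2}$ is known. It is attained, up to logarithms, by GraB [9] and, under a Lipschitz Hessian, by random reshuffling (see [10] and its references). Rajput et al. [11] and Cha et al. [12] prove $\Omega(T^{-2})$ bounds for arbitrary permutations with a constant step size, up to constant factors. Our theorem gives the exact constant. It also allows varying weights, several clients per round and random availability. Unlike [12], it does not cover averaged iterates or steps above $1/L$.

We use several known ideas. The order-independent bias of an epoch was identified in [13]. Reversed orders cancel the order-dependent term in [11, 14, 15]. Random availability cannot be replayed backwards, so we use short commutator loops, as in geometric control. The lower bound of [11] uses a quantity that increases under every permutation. Ours uses a curved barrier, in the spirit of the norm growth of scale-invariant training [16], together with a dual certificate for $V_*$. The selection step of F3AST is the gradient scheduler analyzed by Stolyar [17].

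## 3 Methods

We define the class of methods and the quantity $V_*$, present an optimal method, and then return to F3AST. Proofs are in the appendix.

### 3.1 Preliminaries

**System and losses.** As in [1], the *configuration* $C_t$ is the nonempty collection of client sets that may be selected in round $t$.

**Assumption 1.** $(C_t)_{t\ge0}$ is a finite irreducible Markov chain with stationary law $\pi$ and arbitrary initial state. Every client belongs to a selectable set of some configuration.

The region of achievable participation rates is $\mathcal R=\sum_C\pi(C)\,\mathrm{conv}\{\mathbf 1_S:S\in C\}$.

**Assumption 2.** Each $F_k$ is $L$-smooth and has a Lipschitz Hessian. The objective $F$ is $\mu$-strongly convex, with minimizer $w^*$ and minimum $F^*$. For all $k$,
$$\|\nabla F_k(w^*)\|\le\zeta,\qquad\|\nabla^2F_k(w^*)-\nabla^2F(w^*)\|\le\delta .$$

The positive numbers $\mu,L,\zeta,\delta$ are fixed. An *instance* consists of such losses, in any finite dimension, and an initial model $w_0$.

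For $a\in\mathbb R^N$ write $|a|=\sum_ka_k$ and $F_a=\sum_ka_kF_k$. Call $a$ *feasible* for $C$ if $a\ge0$ and its support is contained in some $S\in C$.

**Definition 3.1.** A *reweighting method* performs the updates
$$w_t=w_{t-1}-\nabla F_{a_t}(w_{t-1}),\qquad a_t\text{ feasible for }C_t,\quad|a_t|\le1/L,\tag{1}$$
and after $T$ rounds returns one of $w_0,\dots,w_T$, denoted $\hat w_T$.

The vector $a_t$ combines the selected set, the aggregation weights and the learning rate.

**Minimal sampling variance.** A *static rule* draws a feasible vector $b$ from a finitely supported law that depends on the current configuration. It is *unbiased* if $\mathbb E_\pi b=p$. The static policies of [1] are the case $b_k=p_k\mathbf 1\{k\in S\}/r_k$.

Call vectors $u_1,\dots,u_N$ a *centered family* if $\|u_k\|\le1$ and $\sum_kp_ku_k=0$. Write $U(b)=\sum_kb_ku_k$.

**Definition 3.2.** The *minimal sampling variance* of the system is
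$$V_*=\inf_{b\text{ unbiased}}\ \max_{u\text{ centered}}\ \mathbb E_\pi\|U(b)\|^2 .$$

It depends only on $\pi$ and $p$. Throughout, $Q=\delta^2\zeta^2V_*^2/\mu^3$.

### 3.2 FedSettle: repaying participation debts

FedSettle works in blocks. For most of a block it follows a static rule of nearly minimal variance. It then spends a vanishing fraction of the block settling two debts, one for how much weight each client received and one for the order in which they received it.

Let $x\wedge y=xy^\top-yx^\top$. The *area* of a sequence $b_1,b_2,\dots$ is $\sum_{i<t}b_t\wedge b_i$. Its $(j,k)$ entry is the weighted excess of "$j$ after $k$" over "$k$ after $j$".

To *serve client $k$ with mass $x$*, split $x$ into $\lceil x\rceil$ equal pieces. For each piece, wait for a round in which $k$ can be selected, and let $b_t$ put that piece on $k$ and zero elsewhere. While waiting, set $b_t=0$.

**Algorithm 1 (FedSettle).** The inputs are $p,\mu,L$. In block $m=1,2,\dots$ set
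$$n_m=\lceil\sqrt m\rceil,\qquad\Gamma_m=\log(m+2),\qquad\alpha_m=\min\Big\{\frac3{\mu m n_m},\frac1{L\Gamma_m}\Big\},$$
and run (1) with $a_t=\alpha_mb_t$, where the $b_t$ are chosen as follows.

1. **Plan.** Let $\hat\pi$ be the empirical law of the configurations in Step 2 of the previous block. Among static rules with $|b|\le\Gamma_m$ that are unbiased under $\hat\pi$, choose one whose worst-case variance under $\hat\pi$ is within $1/m$ of the infimum. Use $b=0$ outside the support of $\hat\pi$. Use $b=0$ everywhere if $m=1$ or no such rule exists.
2. **Sample.** Follow this rule for $n_m$ rounds. Over these rounds, record $\Sigma=\sum_tb_t$ and $v=\sum_t|b_t|\,b_t$.
3. **Settle the weights.** Serve each client $k$ with mass $p_k\max_j(\Sigma_j/p_j)-\Sigma_k$.
4. **Settle the order.** Let $Z$ be the area of the sequence used in Steps 2–3, and let $Y=p\wedge v-Z$. For each ordered pair $(j,k)$ with $Y_{jk}>0$, put $\theta=\sqrt{Y_{jk}/(p_jp_k)}$ and run this loop:
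   - serve each $l\notin\{j,k\}$ with mass $\theta p_l/2$, in increasing order of $l$;
   - serve $k$ with mass $\theta p_k$, then $j$ with mass $\theta p_j$;
   - serve each $l\notin\{j,k\}$ with mass $\theta p_l/2$, in decreasing order of $l$.

The output $\hat w_T$ is the model at the end of the last completed block, or $w_0$ if there is none.

The weights depend only on the observed configurations and the server's random choices. The method does not need to know $\pi$, $T$, $\zeta$ or $\delta$.

#### 3.2.1 Convergence

**Theorem 3.3.** Under Assumptions 1 and 2, on every instance FedSettle satisfies
$$\limsup_{T\to\infty}T^2\,\mathbb E[F(\hat w_T)-F^*]\le2Q .$$

#### 3.2.2 Asymptotic optimality

Let $\mathrm{OPT}_T$ be the infimum of $F(w_t)-F^*$ over $t\le T$ and over all weights that satisfy (1) along the realized sequence $C_1,\dots,C_T$. These weights may be chosen in hindsight, with full knowledge of the losses.

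**Theorem 3.4.** Let Assumption 1 hold and let $L\ge200\max\{\mu,\delta\}$. For every $\varepsilon\in(0,1)$ there is an instance of dimension $N$ on which, almost surely,
$$\liminf_{T\to\infty}T^2\,\mathrm{OPT}_T\ge(1-\varepsilon)^2\,2Q .$$
Its local losses are strongly convex whenever $\delta^2<\mu L/4$.

The condition on $L$ leaves room for the construction, and the factor 200 is not optimized. The two theorems and Fatou's lemma give the main result.

**Corollary 3.5.** Under the conditions of Theorem 3.4,
$$\inf_{\text{reweighting methods}}\ \sup_{\text{instances}}\ \limsup_{T\to\infty}\ T^2\,\mathbb E[F(\hat w_T)-F^*]=\frac{2\delta^2\zeta^2V_*^2}{\mu^3}.$$

*Remark.* Independent, cyclic and slowly mixing systems with the same $\pi$ have the same constant. The optimal learning rate $\alpha_m$ is asymptotically $2/(\mu t)$ in round $t$, which is the schedule used in [1]. The result is asymptotic: its lower-order terms depend on $N$, the mixing time and the instance.

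### 3.3 The rate of F3AST

Let $H(r)=\sum_kc_k/r_k$, with $c_k=p_k$ or $c_k=p_k^2$. Starting from a fixed $r_0\in(0,1]^N$, F3AST with one local step [1, Algorithm 1] sets
$$S_t\in\arg\min_{S\in C_t}\langle\nabla H(r_{t-1}),\mathbf 1_S\rangle,\qquad X_t=\mathbf 1_{S_t},\qquad r_t=(1-\beta)r_{t-1}+\beta X_t,$$
$$a_{t,k}=\eta_t\,p_kX_{t,k}/r_{t,k},\qquad\eta_t=\frac2{\mu(t+\gamma)} .$$

**Theorem 3.6.**

(a) Let Assumptions 1 and 2 hold and let each $F_k$ be convex. With $\beta=T^{-2/3}$ and $\gamma=2L/(\mu\beta)$, F3AST is a reweighting method and $\mathbb E[F(w_T)-F^*]=O(T^{-4/3})$.

(b) There are a two-client system, convex losses, an initialization and $c>0$ such that, for all $\beta\in(0,1)$ and $2\le\gamma\le T$,
$$\mathbb E[F(w_T)-F^*]\ge c\Big(\beta^2+\min\Big\{\frac1T,\frac1{\beta T^2}\Big\}\Big)\ge c\,T^{-4/3}.$$

The experiments in [1] take $\beta$ of order $1/T$. By (b), that choice forfeits the improvement over $1/T$.

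## 4 Availability Models

In several models $V_*$ has a closed form.

**Proposition 4.1.**

1. *Any system.* $V_*\le\min_{r\in\mathcal R}\sum_kp_k/r_k-1$.
2. *One client per round.* If all selectable sets have size at most one and $\max_kp_k\le\frac12$, then $V_*=\min_{r\in\mathcal R}\sum_kp_k^2/r_k$.
3. *Exchangeable availability.* Let $p$ be uniform, let the stationary law of the available set $A$ be permutation invariant, and let any subset of $A$ of size at most $K<N$ be selectable. With $M=\min\{K,\#A\}$,
$$V_*=\Big(\mathbb E\,\frac{(N-1)M}{N-M}\Big)^{-1}.$$
4. *Time zones.* Partition the clients into groups $g$ of total importance $P_g\le\frac12$. If exactly one group is available at a time, with stationary probability $\pi_g$, and all its members can be selected, then $V_*=\sum_gP_g^2/\pi_g$.

By item 2, the optimal error with one client per round is proportional to the square of $\min_{\mathcal R}\sum_kp_k^2/r_k$, a quantity that [1] introduces only as a variance bound.

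In general, rates do not determine the error. Suppose half of $N$ equally important clients are available in each round and all of them can be selected. If that half is uniformly random, $V_*=1/(N-1)$. If it is one of two fixed, equally likely groups, $V_*=1$. Every client participates at rate $\frac12$ in both systems, yet the optimal errors differ by a factor of $(N-1)^2$.

## 5 Conclusion

With exact gradients, selection and weighting reduce the cost of intermittent availability to $2\delta^2\zeta^2V_*^2/(\mu^3T^2)$ and no further. Correlation between clients affects this constant, while correlation in time does not. F3AST goes part of the way and reaches $T^{-4/3}$.

FedSettle is designed to establish the limit, and its planning and settlement steps would be costly for large $N$. Sharp finite-time bounds remain open. Our results do not cover gradient noise, several local steps or server momentum.

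## Appendix A: Notation and Standard Facts

Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the system and the instance. They never depend on $t,T,m,\beta$, the weights or the sample path. A probability is *negligible* if it decays faster than every power of $T$.

Put $g_k=\nabla F_k(w^*)$, $J_k=\nabla^2F_k(w^*)$ and $B_k=J_k-\nabla^2F(w^*)$. Extend these linearly to $g_a,J_a,B_a$. Then $g_p=0$ and $B_p=0$.

The Gram matrices of centered families form the compact convex set
$$\mathcal G=\{G\succeq0:\ G_{kk}\le1,\ Gp=0\}.$$
The function $\mathcal V(M)=\max_{G\in\mathcal G}\mathrm{Tr}(GM)$ is Lipschitz, and $V_*=\inf_b\mathcal V(\mathbb E_\pi bb^\top)$ over unbiased rules.

Let $P$ be the transition matrix. For any function $f$ of the configuration, the Poisson equation $f-\mathbb E_\pi f=q-Pq$ has a solution with $\|q\|_\infty=O(\|f\|_\infty)$. Suppose $b_t$ follows a static rule and $|\psi|\le1$. Applying the Poisson equation to $\mathbb E[\psi(C,b)\mid C]$ shows that the centered partial sums of $\psi(C_t,b_t)$ differ by $O(1)$ from a martingale with bounded increments. Azuma's maximal inequality then gives, from any initial state,
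$$\Pr\Big[\max_{t\le n}\Big|\sum_{i\le t}\big(\psi(C_i,b_i)-\mathbb E_\pi\psi\big)\Big|>x\Big]\le K_0e^{-x^2/(K_0n)},\tag{2}$$
where $K_0$ depends only on the chain. Hitting times of configurations have exponential tails.

## Appendix B: Proofs

### B.1 Proof of Theorem 3.3

We first show that a block acts as a gradient step on $F$ plus a bias. We then bound the bias and solve the resulting recursion.

**Lemma B.1.** Let $a_1,a_2,\dots\ge0$ be finitely many vectors with sum $sp$, where $s>0$ is sufficiently small. Suppose the corresponding updates take $w$ to $w'$, and put $\xi=\sum_{i<t}J_{a_t}g_{a_i}$. Then
$$F(w')-F^*\le\Big(1-\tfrac32\mu s+O(s^2)\Big)(F(w)-F^*)+\frac{1+O(s)}s\big(\|\xi\|+O(s^3)\big)^2.\tag{3}$$

*Proof.* Let $d=\|w-w^*\|$ and let $w_t$ denote the intermediate iterates. Since $\|\nabla F_k(x)\|\le\zeta+L\|x-w^*\|$, Grönwall's inequality gives $\|w_t-w\|\le e^{Ls}s(\zeta+Ld)$. Thus all iterates are within $O(d+s)$ of $w^*$, and
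$$w_{t-1}-w=-\sum_{i<t}g_{a_i}+O(sd+s^2).$$
The mean Hessian of $F_k$ on the segment $[w,w_{t-1}]$ has norm at most $L$ and equals $J_k+O(d+s)$. Hence
$$\nabla F_k(w_{t-1})=\nabla F_k(w)-J_k\sum_{i<t}g_{a_i}+O(sd+s^2).$$
Summing with the weights gives $w'=w-s\nabla F(w)+\xi+O(s^2d+s^3)$.

Put $z=\|\nabla F(w)\|\ge\mu d$ and $\bar\xi=\|\xi\|+O(s^3)$. Smoothness yields
$$F(w')\le F(w)-(s-O(s^2))z^2+z\bar\xi+O(\bar\xi^2).$$
Now use $z\bar\xi\le sz^2/4+\bar\xi^2/s$ and $z^2\ge2\mu(F(w)-F^*)$. ∎

**Lemma B.2.** Let $b_1,b_2,\dots$ be the vectors of one block, of which the first $n$ come from Step 2. Let $\nu$ be the total mass served in Steps 3–4. Then $\sum_tb_t=\tau p$ for some $\tau\ge0$, and
$$\Big\|\sum_{i<t}J_{b_t}g_{b_i}\Big\|\le\frac{\delta\zeta}2\,\mathcal V\Big(\sum_{t\le n}b_tb_t^\top\Big)+\frac{L\zeta\nu}2 .$$

*Proof.* After Step 3 the sum is a multiple of $p$. The loop for $(j,k)$ has sum $\theta p$. Its area is $\theta^2p_jp_k\,e_j\wedge e_k$, because every other pair of clients occurs in it as a palindrome. Areas add when sequences with parallel sums are concatenated. So the block has sum $\tau p$ and area $Z+Y=p\wedge v$.

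Adding the symmetric and antisymmetric parts gives
$$2\sum_{i<t}b_tb_i^\top=\tau^2pp^\top-\sum_tb_tb_t^\top+p\wedge v=(\tau^2p-v)p^\top-\sum_{t\le n}(b_t-|b_t|p)b_t^\top-\sum_{t>n}b_tb_t^\top .$$
Multiply entry $(j,k)$ by $J_jg_k$ and sum. Since $g_p=0$,
$$2\sum_{i<t}J_{b_t}g_{b_i}=-\sum_{t\le n}B_{b_t}g_{b_t}-\sum_{t>n}J_{b_t}g_{b_t}.$$
The last sum has norm at most $L\zeta\nu$, because each piece is at most one. For a unit vector $z$, both $(B_kz/\delta)_k$ and $(g_k/\zeta)_k$ are centered families. Cauchy–Schwarz therefore bounds $\sum_{t\le n}\langle B_{b_t}z,g_{b_t}\rangle$ by $\delta\zeta\,\mathcal V(\sum_{t\le n}b_tb_t^\top)$. ∎

Write $n=n_m$ and $\Gamma=\Gamma_m$. On every sample path, Steps 2–3 have mass $O(\Gamma n)$, so $Y=O(\Gamma^2n^2)$. Hence $\tau$ and the number of pieces are always $O(\Gamma n)$.

Put $\rho=\Gamma^2n^{2/3}$. Call block $m$ *good* if:

- $\|\hat\pi-\pi\|\le n^{-1/3}$;
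- in Step 2, for every $t\le n$, the sums of the first $t$ values of $b_i$ and of $b_ib_i^\top$ are within $\rho$ of $t$ times their $\pi$-means;
- no piece waits more than $n^{1/12}$ rounds.

By (2), the hitting-time tails and the strong Markov property, block $m$ is good with probability $1-O(e^{-m^c})$ for some $c>0$.

**Lemma B.3.** As $m\to\infty$, a good block lasts $(1+o(1))n$ rounds and satisfies
$$\nu=o(n),\qquad\tau=(1+o(1))n,\qquad\mathcal V\Big(\sum_{t\le n}b_tb_t^\top\Big)\le(V_*+o(1))n .$$

*Proof.* Fix a $\pi$-unbiased rule with worst-case variance at most $V_*+\epsilon$, and multiply its vectors in configuration $C$ by $\pi(C)/\hat\pi(C)$. The new rule is $\hat\pi$-unbiased, obeys the cap $\Gamma$ for large $m$, and has $\hat\pi$-variance at most $V_*+\epsilon+o(1)$. So Step 1 succeeds for large $m$. Since $\epsilon$ is arbitrary, its rule has $\hat\pi$-variance at most $V_*+o(1)$. The last claim follows from $\sum_{t\le n}b_tb_t^\top=n\,\mathbb E_{\hat\pi}bb^\top+O(\rho)$.

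Let $\Sigma^t=\sum_{i\le t}b_i$. In Step 2, $\Sigma^t=tp+O(\rho)$, so Step 3 serves mass $O(\rho)$. The deviation $D_t=\Sigma^t-|\Sigma^t|p$ is $O(\rho)$ throughout Steps 2–3 and vanishes at both ends. Since $b_t\wedge p=(D_t-D_{t-1})\wedge p$, summation by parts gives
$$Z=\sum_tb_t\wedge\Sigma^{t-1}=\sum_tb_t\wedge D_{t-1}-\sum_t|b_t|\,D_t\wedge p=O(n\rho).$$
Also $v=O(\Gamma n)$, so each $\theta$ is $O(\sqrt{n\rho})=O(\Gamma n^{5/6})$. Steps 3–4 thus use $O(\Gamma n^{5/6})$ pieces and $O(\Gamma n^{11/12})=o(n)$ rounds. ∎

*Proof of Theorem 3.3.* Let $f_m$ be the error after block $m$, and apply (3) with $s=\alpha_m\tau$. On every path, $s=O(\Gamma_m/m)$ and $\|\xi\|\le L\zeta s^2$. For large $m$ this gives $f_m\le(1-\mu s)f_{m-1}+O(s^3)$. The finitely many earlier blocks have bounded total weight, so $f_m$ is bounded by a deterministic constant.

On a good block, Lemmas B.2 and B.3 give
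$$s=\frac{3+o(1)}{\mu m},\qquad\|\xi\|\le\frac{9\delta\zeta V_*+o(1)}{2\mu^2m^{5/2}} .$$
For any $\epsilon\in(0,\frac12)$ and all large $m$, (3) becomes
$$f_m\le\Big(1-\frac{9/2-\epsilon}m\Big)f_{m-1}+\Big(\frac{27}4Q+\epsilon\Big)m^{-4}.\tag{4}$$

Let $m_1=\lceil T^{1/10}\rceil$. The first $m_1$ blocks contain $O(T^{1/5})$ sampling rounds and pieces. Outside a negligible event, they end by round $\sqrt T$ and all later blocks are good. The number $M$ of completed blocks then satisfies $T=(\frac23+o(1))M^{3/2}$. Unrolling (4) gives
$$f_M\le O\big((m_1/M)^4\big)+\frac{27Q/4+\epsilon}{3/2-\epsilon}\cdot\frac{1+o(1)}{M^3}.$$
The first term is $o(T^{-2})$, and $M^{-3}=(\frac49+o(1))T^{-2}$. The negligible event contributes $o(T^{-2})$ because $f_M$ is bounded. Letting $\epsilon\to0$ leaves $\frac{27}4\cdot\frac23\cdot\frac49\,Q=2Q$. ∎

### B.2 Proof of Theorem 3.4

If some configuration allows all clients to be selected, then $V_*=0$ and there is nothing to prove. Assume that none does.

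We construct a function $\phi$ of the model that vanishes at $w^*$ and stays positive under all weights. We then show that $1/\phi$ grows at most linearly, with a slope determined by $V_*$.

**Lemma B.4 (dual certificate).** There are a centered family $u_1,\dots,u_N\in\mathbb R^{N-1}$, a vector $\ell$, a constant $c_0>0$ and numbers $\chi(C)\ge0$ with $\mathbb E_\pi\chi\le1/((1-\varepsilon)V_*)$, such that every $a$ feasible for $C$ satisfies
$$\|U(a)\|\ge c_0|a|,\qquad|a|+\langle\ell,U(a)\rangle\le\sqrt{\chi(C)}\,\|U(a)\|.\tag{5}$$

*Proof.* The matrices $\mathbb E_\pi bb^\top$ of unbiased rules form a convex set, since rules can be mixed. For a bilinear function on two convex sets, one of them compact, the infimum and supremum can be exchanged [18]. So some $G\in\mathcal G$ satisfies $\mathbb E_\pi b^\top Gb\ge V_*$ for every unbiased rule.

Choose $u$ with Gram matrix $(1-\varepsilon)G+\varepsilon(I-pp^\top/\|p\|^2)\in\mathcal G$. The kernel of $U$ is then exactly $\mathbb Rp$. Every feasible vector has a zero coordinate, so compactness gives the first inequality in (5). In particular $V_*\ge c_0^2>0$.

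For $q\in\mathbb R^N_+$ let $\Phi(q)=\inf\{\mathbb E_\pi\|U(b)\|^2:\mathbb E_\pi b=q\}$, and put $V=\Phi(p)\ge(1-\varepsilon)V_*$. The function $\Phi$ is finite, convex and homogeneous of degree two. At the interior point $p$ it has a subgradient $2\lambda$, and homogeneity forces $\langle\lambda,p\rangle=V$. Hence every static rule satisfies
$$\mathbb E_\pi\big[2\langle\lambda,b\rangle-\|U(b)\|^2\big]\le V .$$

Let $\psi(C)\ge0$ be the maximum of $2\langle\lambda,a\rangle-\|U(a)\|^2$ over $a$ feasible for $C$. It is attained, by the first inequality in (5). The rule that plays the maximizers gives $\mathbb E_\pi\psi\le V$. Optimizing over positive multiples of $a$ gives $\langle\lambda,a\rangle\le\sqrt{\psi(C)}\|U(a)\|$.

Finally, the linear form $\langle\lambda,a\rangle/V-|a|$ vanishes on $\ker U$, so it equals $\langle\ell,U(a)\rangle$ for some $\ell$. Take $\chi=\psi/V^2$. ∎

**The instance.** Multiplying models by $\delta/\zeta$, losses by $\delta^2/(\zeta^2L)$ and weights by $L$ scales the error and $Q$ by the same factor. We may therefore assume $L=1$, $\zeta=\delta$ and $\mu,\delta\le1/200$.

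Let $R_0=3/64$. Define $\varrho(R)=R$ for $R\ge R_0$, and
$$\varrho(R)=\frac{3R_0}8+\frac{3R^2}{4R_0}-\frac{R^4}{8R_0^3}\qquad\text{for }R\le R_0 .$$
The function $\varrho(\|\cdot\|)$ has a Lipschitz Hessian with eigenvalues in $[0,32]$. For $w=(x,y)\in\mathbb R^{N-1}\times\mathbb R$ put $R=\sqrt{\|x\|^2+(y+1/16)^2}$ and
$$F_k(x,y)=\frac{\|x\|^2}8+\frac{\mu y^2}2+\frac{\varrho(R)-y}{64}+\delta(1-y)\langle u_k,x\rangle .$$

The last term averages to zero, so $F$ is $\mu$-strongly convex with $w^*=0$. Each $F_k$ is $(\frac14+\frac12+\delta)$-smooth, $g_k=(\delta u_k,0)$ and $\|B_k\|\le\delta$. Thus Assumption 2 holds. If $\delta^2<\mu/4$, the three quadratic terms together are strongly convex, and so is $F_k$.

Start at $w_0=(0,1)$, and define
$$\phi=y+\tfrac12\|x\|^2,\qquad\mathcal D=\{\phi>0,\ y>-1,\ \|x\|\le(1+|y|)/40\}.$$
In $\mathcal D$ we have $y>-1/800$, and hence $R\ge R_0$. For one step (1) from $\mathcal D$, write $A=|a|\le1$ and $U=U(a)$, so that $\|U\|\le A$. With $h=\frac14+\frac1{64R}\in[\frac14,\frac7{12}]$, the step is
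$$\Delta:=x^+-x=-Ahx-\delta(1-y)U,$$
$$y^+=(1-\mu A)y+\frac A{64}\Big(1-\frac{y+1/16}R\Big)+\delta\langle U,x\rangle .$$

**Lemma B.5 (barrier).** Every step from $\mathcal D$ stays in $\mathcal D$ and satisfies $\phi^+\ge\min\{\phi/2,1/128\}$. If $y\le1/64$, then
$$\phi^+\ge\big(1-(\mu+\delta\|x\|)A\big)\phi+\tfrac13A\|x\|^2+\tfrac12\|\Delta\|^2.\tag{6}$$

*Proof.* We have $|y^+-y|\le A(\mu|y|+\frac1{64}+\delta\|x\|)\le A(1+|y|)/20$. Hence $y^+>-1$, and
$$\|x^+\|\le\Big(1-\frac A4\Big)\|x\|+A\delta(1+|y|)\le\frac{1+|y|}{40}\Big(1-\frac A{20}\Big)\le\frac{1+|y^+|}{40}.$$

If $y>1/64$, then $\phi^+\ge y^+\ge(1-\mu)y-\delta(1+y)/40\ge y/2>1/128$.

If $y\le1/64$, then $\|x\|\le1/32$ and $R^2\le1/128$. Therefore $1-(y+1/16)/R\ge\|x\|^2/(2R^2)\ge64\|x\|^2$. Expanding $\phi^+$ gives
$$\phi^+\ge(1-\mu A)\phi+A\Big(1-h+\frac\mu2\Big)\|x\|^2+\delta y\langle U,x\rangle+\tfrac12\|\Delta\|^2 .$$
Use $|y|\le\phi+\frac12\|x\|^2$, $\|U\|\le A$ and $h\le\frac7{12}$ to obtain (6). In turn, (6) gives $\phi^+\ge\phi/2$. ∎

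Let $[z]$ denote $z$ clipped to $[-1,1]$, and define
$$\Theta=\phi^{-1}\exp\Big(-\Big[\frac\mu\delta\langle\ell,x\rangle\Big]\Big).$$

**Lemma B.6.** For every $\epsilon>0$ there is a constant $K$ such that every step from $\mathcal D$ in configuration $C$ satisfies
$$\Theta^+\le\max\Big\{K,\ \Theta+\frac{\mu^2\chi(C)}{2\delta^2}+\epsilon\Big\}.$$

*Proof.* Fix a small $\phi_0\le1/64$. If $\phi\ge\phi_0$, Lemma B.5 bounds $\Theta^+$ by a constant $K$. It remains to treat steps with $\phi<\phi_0$ and $\Theta^+>\Theta$. For these, $A>0$ and (6) applies.

Since $\|\Delta\|\le A$, the inequality $\Theta^+>\Theta$ implies $\phi^+\le(1+O(A))\phi$. Comparing with (6) gives
$$A\|x\|^2+\|\Delta\|^2=O(A\phi).$$
Thus $\|x\|^2=O(\phi)$, $|y|=O(\phi)$ and $\Delta=-\delta U+O(A\sqrt\phi)$. For small $\phi_0$, (5) gives $\|\Delta\|\ge\delta c_0A/2$, and so $A=O(\phi)$. In particular, clipping is inactive before and after the step.

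Dividing (6) by $\phi$ and taking logarithms now gives
$$\log\frac{\phi^+}\phi\ge-\mu A+\frac{\delta^2\|U\|^2}{2\phi}-O(\phi^{3/2}).$$
Consequently
$$\log\frac{\Theta^+}\Theta\le\mu\big(A+\langle\ell,U\rangle\big)-\frac{\delta^2\|U\|^2}{2\phi}+O(\phi^{3/2})\le\frac{\mu^2\chi(C)}{2\delta^2}\,\phi+O(\phi^{3/2}).$$
The last step uses (5) and maximizes over $\|U\|$. Since $\Theta\phi=1+O(\sqrt\phi)$, we get $\Theta^+-\Theta\le\mu^2\chi(C)/(2\delta^2)+O(\sqrt{\phi_0})$. Choose $\phi_0$ so that the last term is at most $\epsilon$. ∎

*Proof of Theorem 3.4.* By Lemmas B.5 and B.6, for all admissible weights and all $t\le T$,
$$\Theta(w_t)\le\max\{K,\Theta(w_0)\}+\epsilon T+\frac{\mu^2}{2\delta^2}\sum_{i\le T}\chi(C_i).$$
The right side does not involve the weights. By the ergodic theorem, $T^{-1}\sum_{i\le T}\chi(C_i)\to\mathbb E_\pi\chi$ almost surely. Also $1/\Theta(w)\le(1+O(\|w\|))\|w\|$ near $0$. Letting $\epsilon\to0$, we obtain, uniformly over weights and $t\le T$,
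$$\|w_t\|\ge(1-o(1))\,\frac{2\delta^2(1-\varepsilon)V_*}{\mu^2T}.$$
The claim follows from $F(w)-F^*\ge\frac\mu2\|w\|^2$ and $\zeta=\delta$. ∎

### B.3 Proof of Theorem 3.6

Both parts use the following identity, which is immediate from the update of $r_t$:
$$\frac{X_{t,k}}{r_{t,k}}-1=\frac{1-\beta}\beta\Big(1-\frac{r_{t-1,k}}{r_{t,k}}\Big).\tag{7}$$
The last factor is close to an increment of $\log r_{t,k}$, so the weighting errors almost telescope.

**Part (a).** A selected client has $r_{t,k}\ge\beta$, so $|a_t|\le\eta_t/\beta\le1/L$. By convexity each update map is nonexpansive, so $\|w_T-w^*\|=O(T)$ on every path. We may therefore discard negligible events.

*Step 1: rates stay away from zero.* Let $W=\lceil\log^2T\rceil$. Let $\mathcal E$ be the event that every window of $W$ rounds up to time $T$ contains each configuration at least $\pi_{\min}W/2$ times. Its complement is negligible by (2).

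Fix $\bar H>\max\{H(r_0),20N^2/\pi_{\min}\}$. While $H\le2\bar H$,
$$H(r_t)-H(r_{t-1})=\beta\Big(H(r_{t-1})-\sum_{k\in S_t}\frac{c_k}{r_{t-1,k}^2}\Big)+O(\beta^2).$$
During one window $r$ moves by $O(\beta W)=o(1)$. For large $T$, a window that starts with $H<\bar H/2$ thus ends with $H\le\bar H$.

If a window starts with $H\in[\bar H/2,\bar H]$, some client $k$ has $c_k/r_k^2\ge\bar H^2/(5N^2)$ throughout it. Whenever $k$ can be selected, the greedy sum over $S_t$ is at least this large. On $\mathcal E$, the change of $H$ over the window is then at most
$$\beta W\Big(2\bar H-\frac{\pi_{\min}\bar H^2}{10N^2}+o(1)\Big)<0 .$$
By induction over consecutive windows, $\sigma=\min\{t:H(r_t)>2\bar H\}$ exceeds $T$ on $\mathcal E$.

*Step 2: rates concentrate.* Write the minimizer of $H$ on $\mathcal R$ as $r^*=\mathbb E_\pi x^*(C)$, with $x^*(C)\in\mathrm{conv}\{\mathbf 1_S:S\in C\}$. By first-order optimality, $x^*(C)$ minimizes $\langle\nabla H(r^*),\cdot\rangle$ on this hull. Let
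$$\Psi(r)=H(r)-H(r^*)-\langle\nabla H(r^*),r-r^*\rangle .$$
On $(0,1]^N$ we have $c_{\min}\|r-r^*\|^2\le\Psi(r)\le\langle\nabla\Psi(r),r-r^*\rangle$. The optimality of $X_t$ and of $x^*(C_t)$ gives $\langle\nabla\Psi(r_{t-1}),X_t-x^*(C_t)\rangle\le0$. So for $t\le\sigma$,
$$\Psi(r_t)\le(1-\beta)\Psi(r_{t-1})+\beta\langle\nabla\Psi(r_{t-1}),x^*(C_t)-r^*\rangle+O(\beta^2).$$

Solve $x^*-r^*=q-Pq$. Set $\Psi_t=\Psi(r_t)+\beta\langle\nabla\Psi(r_t),Pq(C_t)\rangle+K\beta$, with $K$ chosen so that $\Psi_t\ge\Psi(r_t)$ for $t\le\sigma$. Then
$$\Psi_t\le(1-\beta)\Psi_{t-1}+\beta\langle\nabla\Psi(r_{t-1}),q(C_t)-Pq(C_{t-1})\rangle+O(\beta^2).$$
The inner product has conditional mean zero. Multiply by $\mathbf 1\{\sigma>t-1\}$, take expectations and iterate. For $t\le T$ this yields
$$\mathbb E\big[\|r_t-r^*\|^2\,\mathbf 1_{\mathcal E}\big]=O(\beta+e^{-\beta t}).\tag{8}$$

*Step 3: the errors telescope.* Work on $\mathcal E$, and put $D_{t,k}=\frac{1-\beta}\beta p_k\log(r_{t,k}/r_k^*)$. Then $\|D_t\|=O(\|r_t-r^*\|/\beta)$ and $\|D_t-D_{t-1}\|=O(1)$. By (7),
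$$a_t=\eta_t\big(p+D_t-D_{t-1}+O(\beta)\big).$$
Define the shifted iterate $\tilde w_t=w_t+\eta_t\nabla F_{D_t}(w_t)$. Smoothness and $\eta_{t-1}-\eta_t=O(\eta_t^2)$ give
$$\tilde w_t=\tilde w_{t-1}-\eta_t\nabla F(\tilde w_{t-1})+O\Big(\big(\eta_t\beta+\eta_t^2(1+\|D_t\|)\big)\big(1+\|w_{t-1}-w^*\|\big)\Big).$$
The gradient step contracts the distance to $w^*$ by the factor $1-\mu\eta_t$.

Both sequences are bounded. Up to time $K'/\beta$, the total weight and $\eta_t\|D_t\|$ are $O(1)$. Afterwards $\eta_t\|D_t\|=O(1/K')$. For a large constant $K'$, the remainder is then at most $\frac12\mu\eta_t(1+\|\tilde w_{t-1}-w^*\|)$, which preserves boundedness.

Since $\prod_{i=t+1}^T(1-\mu\eta_i)\le(t+\gamma)^2/(T+\gamma)^2$, unrolling gives
$$\|w_T-w^*\|=O\Big(\frac{\gamma^2}{T^2}+\beta+\frac1{T^2}\sum_{t\le T}(1+\|D_t\|)+\frac{\|D_T\|}T\Big).$$
By (8) and Minkowski's inequality, the $L^2$ norm of the right side on $\mathcal E$ is
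$$O\big((\beta T)^{-2}+\beta+\beta^{-1/2}T^{-1}\big)=O(T^{-2/3}).$$
Smoothness of $F$ completes the proof.

**Part (b).** Let $p=(\frac12,\frac12)$, with no communication constraint. Client 1 is always available, and client 2 is available independently in each round with probability $\frac12$. F3AST selects every available client. Take $F_1(w)=w^2+w$ and $F_2(w)=-w$, so that $F(w)=w^2/2$ and $\mu=1$. Start from $w_0=0$ and the true rates $(1,\frac12)$.

Write $X_t,r_t$ for the coordinates of client 2. Then $w_t=(1-\eta_t)w_{t-1}+\frac{\eta_t}2(X_t/r_t-1)$, so
$$w_T=\frac12\sum_{t\le T}\omega_t\Big(\frac{X_t}{r_t}-1\Big),\qquad\omega_t=\frac{2(t+\gamma-1)}{(T+\gamma)(T+\gamma-1)} .$$
Here $\sum_t\omega_t\ge\frac34$, $\omega_T\ge1/T$, and $\omega_t\ge\omega_T/2$ for $t\ge T/2$.

*Bias.* We have $r_t=\frac12+\beta\sum_{j=0}^{t-1}(1-\beta)^j(X_{t-j}-\frac12)$. So $r_t$ has the law of $r_{t-1}$ plus an independent centered term, and Jensen's inequality gives $\mathbb E\log r_t\le\mathbb E\log r_{t-1}$. Strong concavity of the logarithm on $(0,1]$ gives
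$$1-r_{t-1}/r_t\le\log(r_t/r_{t-1})-\tfrac12(r_t-r_{t-1})^2 .$$
Also $\mathbb E(r_t-r_{t-1})^2\ge\beta^2/4$. By (7), $\mathbb E[X_t/r_t]-1\le-\beta(1-\beta)/8$. For $\beta\ge\frac34$ we have in addition $\mathbb E[X_t/r_t]\le1/(2\beta)\le\frac23$. In all cases $\mathbb E[X_t/r_t]-1\le-\beta/32$, so $|\mathbb Ew_T|\ge3\beta/256$.

*Variance.* Hoeffding's inequality gives $\Pr[r_i\le\frac14]\le e^{-1/(8\beta)}$. Hence $\mathbb E[X_i/r_i^2]\le16+\beta^{-2}e^{-1/(8\beta)}\le51$, and the same expectation given $X_t=0$ is at most $102$.

Changing $X_t$ from 0 to 1 raises $X_t/r_t$ by at least 1 and raises each later $r_i$ by at most $\beta$. Therefore
$$d_t:=\mathbb E[w_T\mid X_t=1]-\mathbb E[w_T\mid X_t=0]\ge\tfrac12\big(\omega_t-102\,\beta\,(T-t)\,\omega_T\big).$$
This is at least $1/(8T)$ whenever $T-t\le\min\{T/2,1/(408\beta)\}$. The variables $2X_t-1$ are orthonormal, so Bessel's inequality gives
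$$\mathrm{Var}(w_T)\ge\tfrac14\sum_td_t^2=\Omega\big(T^{-2}\min\{T,1/\beta\}\big).$$
Adding the squared bias proves the first inequality in (b). The second follows by comparing $\beta$ with $T^{-2/3}$. ∎

### B.4 Proof of Proposition 4.1

1. Take $b_k=p_kX_k/r_k$, where $X$ indicates the set selected by a static policy with rates $r$. Then $U(b)=\sum_kp_k(X_k/r_k-1)u_k$, and Jensen's inequality gives $\mathbb E\|U(b)\|^2\le\sum_kp_k(1/r_k-1)$.

2. The same weights give variance at most $\sum_kp_k^2/r_k$. Since $\max_kp_k\le\frac12$, the $p_k$ are the sides of a possibly degenerate polygon, so a centered family of unit vectors exists. For this family and any unbiased rule, Cauchy–Schwarz gives
$$\mathbb E\|U(b)\|^2=\sum_k\mathbb Eb_k^2\ge\sum_k\frac{p_k^2}{\Pr[b_k>0]}.$$
The probabilities $\Pr[b_k>0]$ are dominated by a point of $\mathcal R$.

3. Let $I=(N-1)M/(N-M)$. For the unit vertices of a regular simplex, $\|U(b)\|^2=(N\|b\|^2-|b|^2)/(N-1)$. Since $b$ has at most $M$ nonzero entries, $|b|\le\sqrt I\,\|U(b)\|$. Hence $1=(\mathbb E|b|)^2\le\mathbb EI\cdot\mathbb E\|U(b)\|^2$.

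   Conversely, spread total weight $I/\mathbb EI$ evenly over a uniformly random $M$-subset of $A$. Given $M\ge1$, this subset is uniform among all $M$-subsets of clients, and the mean of a centered family over it has second moment at most $1/I$. The rule is unbiased and has variance at most $1/\mathbb EI$.

4. The weights $b_k=p_k/\pi_g$ on the available group $g$ give the upper bound. For the lower bound, give all clients of a group the same unit vector and apply the argument of item 2 to the groups. ∎
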